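# Self-sustained waves in linearly stable two-population traffic flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a ring-road shared by stable and aggressive drivers, the equilibrium flow is locally stable above a critical penetration rate of stable drivers, in any order. We ask whether a high enough rate also excludes waves. For analytic car-following laws satisfying an explicit non-resonance condition, it does not. At every rate close enough to 1, a large ring on which the aggressive drivers form one platoon carries a periodic wave. With $k$ aggressive drivers among $n$, the smallest amplitude of a persistent oscillation is $\exp(-(1+o(1))s^2k^2/(8\nu n))$ as $n\to\infty$ and then $k/n\to0$, where $s$ and $\nu$ are explicit constants of the linearization. No ordering gives a larger exponent, and spreading the same drivers evenly excludes amplitudes below $cn^{-4}$. For an explicit family of laws, the formula holds throughout the range $\sqrt{n\log n}\ll k\ll n$.

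## 1 Introduction

A line of cars can oscillate for a long time without any obstacle on the road, as ring-road experiments show [15]. The usual explanation is that the equilibrium flow is linearly unstable, and the usual remedy is to add drivers who damp disturbances.

Linear stability of mixed traffic has been studied in many works, see [2, 3, 10] and recently [1]. Hayat, Piccoli and Xiang [7] computed the critical penetration rate $\tau_0<1$ of stable drivers and observed that the spectrum does not depend on the order of the cars. Their result is local, and it suggests the following questions.

- Is there a penetration rate below 1 that excludes waves, whatever the ordering and the size of the ring?
- If not, how small can a wave be, and which ordering produces it?

Under a non-resonance condition, we show that the first answer is negative. We then identify the exponent of the smallest wave when the proportion of aggressive drivers is small, and show that a single platoon attains it.

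Informally, the mechanism is as follows. A slow wave of frequency $\omega$ is damped by $e^{-\nu n\omega^2}$ in one lap, which the platoon is too short to make up. But a wave of size $b$ carries harmonics of size $b^m$, and the platoon amplifies the best of them to a visible size $a$ as soon as $b\approx e^{-s\omega k}$. Two neighbouring harmonics then beat and recreate the slow wave with size $a^2$. The loop closes if $a^2e^{-\nu n\omega^2}\approx e^{-s\omega k}$, and $a$ is smallest for $\omega=sk/(2\nu n)$.

Periodic waves coexisting with a stable equilibrium are known from bifurcation analysis [5, 13]. The closest work is that of Molnár and Orosz [11], who study this bistability in mixed traffic and find, for their models, that enough connected automated vehicles can remove it. Amplification inside a stable ring is studied in [6], and an effect of the ordering is found by describing functions in [9]. Our waves do not come from a bifurcation at $\tau_0$: they exist at rates arbitrarily close to 1, where the linearization is far from its threshold. The general idea of a linear amplifier closed by a nonlinear feedback comes from shear flows [16].

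The paper is organized as follows. Section 2 presents the model and Section 3 the results. Section 4 analyses a single car. Section 5 treats arbitrary orderings, Section 6 constructs the waves, and Section 7 studies an explicit model.

## 2 Traffic model on a ring-road

We number the $n$ cars so that car $j$ follows car $j-1$, modulo $n$. Car $j$ has type $r(j)\in\{1,2\}$, and the headways and speeds satisfy
$$\dot h_j=v_{j-1}-v_j,\qquad \dot v_j=f^{r(j)}(h_j,\dot h_j,v_j),\qquad \sum_jh_j=\sum_j\bar h_{r(j)}.\tag{2.1}$$
Each $f^r$ is real analytic near $(\bar h_r,0,\bar v)$ and vanishes there. At that point we set
$$\alpha_r=\partial_hf^r,\quad \beta_r=\partial_{\dot h}f^r-\partial_vf^r,\quad \gamma_r=\partial_{\dot h}f^r,\quad \Delta_r=\beta_r^2-\gamma_r^2-2\alpha_r.$$
As in [7], we assume throughout that
$$\alpha_r>0,\qquad\beta_r>\gamma_r>0,\qquad\Delta_1>0>\Delta_2.$$
There are $N$ *stable* drivers (type 1) and $k=n-N\ge1$ *aggressive* drivers (type 2). The *platoon ordering* is the one in which the aggressive drivers are consecutive.

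Let $g_r(v)$ be the equilibrium headway, defined near $\bar v$ by $f^r(g_r(v),0,v)=0$. For a frequency $x$, set
$$P_r(x)=\alpha_r+i\beta_rx-x^2,\qquad F_r(x)=\frac{\alpha_r+i\gamma_rx}{P_r(x)},\qquad \ell_r=\log|F_r|.$$
Then
$$\log F_r(x)=-iT_rx-\nu_rx^2+O(x^3),\qquad T_r=g_r'(\bar v)>0,\qquad\nu_r=\frac{\Delta_r}{2\alpha_r^2}.\tag{2.2}$$
We use the following result.

**Theorem 2.1** ([7, Lemma 5.1]). *If $|F_1(x)|^N|F_2(x)|^k<1$ for all real $x\ne0$, then the linearization of (2.1) is exponentially stable for every ordering.*

Its hypothesis holds when $N/n>\tau_0$. Write $y_j=h_j-\bar h_{r(j)}$ and $u_j=v_j-\bar v$.

**Definition 2.2.** The *amplitude* of a solution is $\limsup_{t\to\infty}\max_j(|y_j|+|u_j|)$. For a given ordering, $\mathcal A$ is the infimum of the amplitudes of the solutions that do not converge to the equilibrium, with $\inf\emptyset=+\infty$.

## 3 Main results

Define
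$$\nu=\nu_1,\qquad s=\max_{x>0}\frac{\ell_2(x)}x>0,\qquad \Lambda=\frac{s^2k^2}{8\nu n},\qquad \kappa_r=\frac{g_r''(\bar v)}{2\nu_r}.$$
The non-resonance condition is
$$\kappa_2\ne l\kappa_1\qquad\text{for all }l=1,2,3,\dots\tag{H}$$
Since $\nu_1>0>\nu_2$, it holds whenever $g_1''(\bar v)g_2''(\bar v)>0$. This covers Bando–Follow-the-Leader drivers with a common analytic velocity preference $V$, the setting of [7, Section 7], at any headway where $V''\neq0$. Some condition is needed, since two linear laws give no wave above $\tau_0$.

**Theorem 3.1.** *Assume (H) and let $\eta>0$. There is $\tau_1\in(\tau_0,1)$ with the following property. If $n\to\infty$ and $N/n\to\tau\in(\tau_1,1)$, then for $n$ large the system (2.1) with the platoon ordering has a non-constant periodic solution of amplitude at most $e^{-(1-\eta)\Lambda}$.*

The converse does not need (H), and it concerns all solutions, periodic or not.

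**Theorem 3.2.** *For every $\eta>0$ there are $\delta,C>0$ such that, for $k\le\delta n$ and every ordering,*
$$\mathcal A\ge n^{-C}e^{-(1+\eta)\Lambda}.$$
*There are also $q,c>0$ such that $\mathcal A\ge cn^{-4}$ if, in addition, any two aggressive drivers are separated by at least $q$ stable ones.*

Thus under (H), for the platoon ordering, $-\log\mathcal A/\Lambda\to1$ as $n\to\infty$ and then $\tau\to1$. The nonlinear terms make the waves possible, but they do not enter the exponent.

To reach smaller platoons, we consider the laws
$$\begin{aligned}f^1(\bar h_1+y,w,\bar v+u)&=\alpha_1\frac{1-e^{-\kappa y}}\kappa-\beta_1u+\gamma_1e^{-\kappa y}(u+w)+\kappa u^2,\\ f^2(\bar h_2+y,w,\bar v+u)&=\alpha_2y-\beta_2u+\gamma_2(u+w),\end{aligned}\tag{3.1}$$
with $\kappa\neq0$. They realize any admissible pair of linearizations. The first is a second-order analogue of Newell's exponential law [12].

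**Theorem 3.3.** *Consider (3.1) with the platoon ordering. If $k/n\to0$ and $k^2/(n\log n)\to\infty$, then*
$$\mathcal A=e^{-(1+o(1))\Lambda},$$
*and the upper bound is realized by periodic solutions.*

By Theorem 3.2, $\mathcal A$ is bounded below by a power of $n$ when $k^2=O(n\log n)$. For (3.1), $\sqrt{n\log n}$ is therefore the platoon size at which waves smaller than every power of $n$ appear.

**Remark 3.4.** These waves are tiny, and we do not study their stability. They show that the equilibrium is not globally attracting, and that the boundary of its basin passes exponentially close to it. We do not prove Theorem 3.3 for general laws.

## 4 Analysis of the system

### 4.1 Linear gains

We have
$$\ell_r(x)=-\frac12\log\Big(1+\frac{x^2(\Delta_r+x^2)}{\alpha_r^2+\gamma_r^2x^2}\Big).$$
Let $\Omega=\sqrt{-\Delta_2}$ and $\langle x\rangle=\min(|x|,\Omega)$. Then $\ell_1$ is strictly decreasing on $(0,\infty)$, $\ell_2\le0$ for $|x|\ge\Omega$, and
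$$\ell_1(x)\le-c_0\langle x\rangle^2,\qquad \ell_2(x)\le\min(s\langle x\rangle,C\langle x\rangle^2).\tag{4.1}$$

**Lemma 4.1.** *The function $D(x)=sx-\ell_2(x)\geq0$ has a single positive zero $x_*$, and $\ell_2''(x_*)<0$.*

*Proof.* It suffices to show that $\ell_2''<0$ at every critical point of $\ell_2(x)/x$ in $(0,\Omega)$. Put $y=x^2/\alpha_2$, $\gamma=\gamma_2^2/\alpha_2$ and $e=-\Delta_2/\alpha_2<2$. Then $\lambda:=2\ell_2=-\log(1-Q)$ with $Q=y(e-y)/(1+\gamma y)$.

At a critical point, $2y\,d\lambda/dy=\lambda$. This gives
$$t:=\frac{yQ'}Q=\frac{(1-Q)\lambda}{2Q}\in\Big(0,\frac12\Big),\qquad 2x^2\ell_2''=\lambda\Big(1+\lambda+\frac{2yQ''}{Q'}\Big).$$
Direct differentiation yields
$$\frac1{1+\gamma y}=t+\frac y{e-y}\ge t+\frac Q4,\qquad -\frac{2yQ''}{Q'}=\frac{4(1-t)}{t(1+\gamma y)}>2+\frac{Q^2}{(1-Q)\lambda}.$$
Since $Q^2/(1-Q)=4\sinh^2(\lambda/2)\ge\lambda^2$, we get $\ell_2''<0$. ∎

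In Sections 6 and 7 we fix $\zeta\in(0,1/10)$ and write
$$\theta=\tfrac12+\zeta,\qquad\chi=\tfrac{1-\theta}2>2\zeta,\qquad M=\lceil\Omega/\omega\rceil+1,\qquad[m]=\min(|m|,M).$$

**Lemma 4.2.** *Let $\omega\to0^+$, and suppose that*
$$\mu\ell_1(\omega)=-(\theta+o(1))s\omega,\qquad\sigma=s\omega+(\chi+o(1))s\omega^2/x_*.\tag{4.2}$$
*Then*
$$\min_{m\ne0}\big([m]\sigma-\ell_2(m\omega)\big)=(\chi+o(1))s\omega,\tag{4.3}$$
$$\max_{|m|\ge2}\big([m]\sigma+\mu\ell_1(m\omega)\big)\le-(4\zeta-o(1))s\omega.\tag{4.4}$$

*Proof.* For $m>M$, the quantity in (4.3) is at least $M\sigma$. For $1\le m\le M$, it equals $m(\sigma-s\omega)+D(m\omega)$. Since $D(x)=sx+O(x^2)$, for each fixed $\epsilon>0$ we have
$$D(m\omega)\ge(1-o(1))s\omega\qquad\text{if }m\geq1,\ |m\omega-x_*|\ge\epsilon.\tag{4.5}$$
If $|m\omega-x_*|<\epsilon$, the first term is $(\chi+O(\epsilon))s\omega$, and the minimum of the second is $O(\omega^2)$. This proves (4.3).

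For bounded $m\geq2$, the quantity in (4.4) is $(m-\theta m^2+o(1))s\omega$, which is largest at $m=2$. For large $m$, use (4.1). ∎

### 4.2 The response of one car

We drop the index $r$ and identify functions of $x$ with Fourier multipliers. Let $R$ be the nonlinear part of $f$ at the equilibrium, and set $K=ix/P$ and $Y=(\beta-\gamma+ix)/P$. If the leader has speed perturbation $u$, a response $(y,u^{\rm out})$ that is bounded on $\mathbb R$ satisfies
$$u^{\rm out}=Fu+Kp,\qquad y=Yu-P^{-1}p,\qquad p=R(y,u-u^{\rm out},u^{\rm out}).\tag{4.6}$$
Conversely, (4.6) defines a solution of the follower's equations.

**Lemma 4.3.** *Let $X$ be a Banach algebra of bounded continuous functions with $\|u\|_\infty\le\|u\|$, on which the product and $F,K,Y,P^{-1}$ have norm at most $C_0$. For $\|u\|\le\epsilon_0$, (4.6) has a unique small solution $p(u)$, which is analytic in $u$. If $p_2$ is its quadratic part and $p_3=p-p_2$, then*
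$$\|p(u)-p(w)\|\le C(\|u\|+\|w\|)\|u-w\|,\qquad \|p_3(u)-p_3(w)\|\le C(\|u\|+\|w\|)^2\|u-w\|.$$
*The constants $\epsilon_0$ and $C$ depend only on $f$ and $C_0$.*

*Proof.* Since $R$ is a convergent power series starting at order two, (4.6) is an analytic contraction for $p$ on a small ball. The bounds follow from Cauchy's estimates. ∎

Uniqueness in the supremum norm shows that $p(u)$ does not depend on $X$, and that it describes every small bounded response. We write $\mathcal T(u)=Fu+Kp(u)$. For constant $u$ we have $\mathcal T(u)=u$ and $y=g(\bar v+u)-g(\bar v)$, so
$$p_2(u)=-\tfrac12\alpha g''(\bar v)u^2\qquad\text{for constant }u.\tag{4.7}$$

### 4.3 Harmonics and beats

For $2\pi/\omega$-periodic functions, let $\pi$ be the projection on the modes $1,\dots,M$. On its range, $\mathcal T_r^+=\pi\mathcal T_r$ is a polynomial map. It is *graded*: its $m$-th component contains only monomials $U_{m_1}\cdots U_{m_l}$ with $\sum m_i=m$.

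For $w=2\operatorname{Re}\sum_{m\ge1}w_me^{im\omega t}$, the mode 1 of $K_rp_2(w)$ has the form $\sum_mq_{r,m}(\omega)w_{m+1}\bar w_m$. Set
$$X_{r,m}=F_r((m+1)\omega)F_r(-m\omega),\qquad J_{r,m}=\frac{q_{r,m}}{X_{r,m}-F_r(\omega)}.$$

**Lemma 4.4.** *For $\omega$ outside a countable set, there are graded maps $\Psi_r$, tangent to the identity, such that $\Psi_r\circ\mathcal T^+_r=F_r\Psi_r$. Define $C_m$ by*
$$\Psi_2\Psi_1^{-1}(ze^{i\omega t})=\sum_mC_mz^me^{im\omega t}.$$
*Under (H), each $\Gamma_m=(J_{2,m}-J_{1,m})C_{m+1}\overline{C_m}$ is a rational function of $\omega$ that is not identically zero.*

*Proof.* The $m$-th components do not depend on $M\geq m$, so we keep $M$ fixed here. We solve for $\Psi$ by induction on the degree, as in Poincaré's linearization theorem. The divisors $\prod_iF(m_i\omega)-F(m\omega)$ equal $\nu_r(m^2-\sum m_i^2)\omega^2+O(\omega^3)$, so they do not vanish identically. All coefficients are therefore rational in $\omega$.

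To find their behaviour as $\omega\to0$, write $U=\omega V$, view $V$ as a polynomial in $z=e^{i\omega t}$, and let $\partial=z\,d/dz$. Compose $\mathcal T^+$ with the time shift $V_m\mapsto e^{iT_rm\omega}V_m$, which commutes with graded maps. By (2.2), (4.7) and $K=ix/\alpha+O(x^2)$, the result is
$$V+\omega^2\mathcal X(V)+O(\omega^3),\qquad\mathcal X(V)=-\nu_r\big(\partial^2V+i\kappa_r\partial(V^2)\big).$$
After division by $\omega^2$, the equations for $\Psi$ converge to those for the linearization of the vector field $\mathcal X$, with nonzero divisors. Hence $\Psi$ converges to the unique graded linearization of $\mathcal X$ tangent to the identity. This is the Cole–Hopf map [8], $V\mapsto Ve^{i\kappa_r\xi}$, where $\partial\xi=V$ and $\xi(0)=0$.

In the limit, $\Psi_2\Psi_1^{-1}(z)=z(1+i\kappa_1z)^{\kappa_2/\kappa_1-1}$, to be read as $ze^{i\kappa_2z}$ if $\kappa_1=0$. Thus
$$\omega^{m-1}C_m\to\frac{i^{m-1}}{(m-1)!}\prod_{l=1}^{m-1}(\kappa_2-l\kappa_1)\ne0.$$
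Finally, $q_{r,m}=-i\omega g_r''(\bar v)+O(\omega^2)$ and $X_{r,m}-F_r(\omega)=-2m(m+1)\nu_r\omega^2+O(\omega^3)$. Therefore
$$\omega(J_{2,m}-J_{1,m})\to\frac{i(\kappa_2-\kappa_1)}{m(m+1)}\neq0.\qquad∎$$

## 5 Two-phase traffic flow in any order

We prove Theorem 3.2. The idea is that stable cars create analyticity in time and aggressive cars consume it. We measure this with exponential Fourier weights, as in [4], in a weighted version of Sjöstrand's algebra [14].

Take $\eta<1$ and $\delta$ small. If a solution has a small amplitude $a>0$, a limit of its time translates is a nonzero solution on $\mathbb R$ bounded by $a$. We show that no such solution exists when $a$ is too small.

**Norms.** Let $\varphi$ be smooth and supported in $(-1,1)$, with $\sum_{\iota\in\mathbb Z}\varphi(x-\iota)=1$. Let $\Pi_\iota$ be the multiplier $\varphi(nx-\iota)$, and set
$$\|u\|_w=\sum_\iota w(\iota/n)\|\Pi_\iota u\|_\infty.$$
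Bounding the $L^1$ norm of a kernel by the $H^1$ norm of its symbol, after rescaling, gives
$$\|H\Pi_\iota u\|_\infty\le C\sup_{|nx-\iota|\le2}\big(|H|+|H'|/n\big)\,\|\Pi_\iota u\|_\infty.\tag{5.1}$$
Taking $H=1/(1+x^2)$ and using (2.1) to bound $\ddot u_j$, we obtain $\varepsilon:=\max_j\|u_j\|_1\le Cna$.

Put $s'=(1+\eta)s$, $d=s'k/N$ and $x_0=d/c_0$. Define a periodic sequence by $\rho_j-\rho_{j-1}=d$ if car $j$ is stable, and $\rho_j-\rho_{j-1}=-s'$ otherwise. Normalize it and relabel the cars so that $\min\rho_j=\rho_0=0$. We use the weights
$$W_j=e^{\rho_j\langle x\rangle},\qquad w_j=e^{\rho_j(\langle x\rangle-x_0)_+}.$$
As $\rho_j\le Cn$, they vary by a bounded factor on intervals of length $1/n$. For $w=W_j$ or $w=w_j$ we have $w(x+x')\le w(x)W_j(x')$, hence $\|uv\|_w\le C\|u\|_w\|v\|_{W_j}$. So Lemma 4.3 applies in the norm $W_j$, with uniform constants.

Let $p_{(j)}=p(u_{j-1})$ and $Z_j=\|u_j\|_{W_j}$. In each monomial of $R$, estimate one factor with $w_{j-1}$ and the others with $W_{j-1}$. For $Z_{j-1}$ small, this gives
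$$\|p_{(j)}\|_{W_j}\le CZ_{j-1}^2,\qquad\|p_{(j)}\|_{w_j}\le CZ_{j-1}\|u_{j-1}\|_{w_{j-1}}.\tag{5.2}$$

**The resolvent.** Let $G_{l,j}$ be the product of the $F$'s of the cars after $l$, up to and including $j$, and let $G=F_1^NF_2^k$. Then $|G_{l,j}'|\le Cn|G_{l,j}|$, and (4.1) gives $|G|\le e^{-cn\langle x\rangle^2}$. By Theorem 2.1, the forced linear system has a unique bounded solution, so
$$u_j=\sum_lG_{l,j}H_l\,p_{(l)},\qquad H_l=\frac{K_{r(l)}}{1-G},\tag{5.3}$$
where the sum covers one lap.

On a complex disc $|x|\le c/n$ we have $1-G=ix(NT_1+kT_2)(1+O(n|x|))$. For real $|x|\ge c/(2n)$ we have $|1-G|\ge c'/n$. Therefore $|H_l|+|H_l'|/n\le Cn^2$ on $\mathbb R$.

Choose $q$ with $|F_1|^q|F_2|\le1$. If the aggressive cars are separated by $q$ stable ones, then $|G_{l,j}|\le C$, and (5.3) gives $\varepsilon\le Cn^3\varepsilon^2$. This proves the second statement of the theorem.

For a general ordering, a stable car satisfies $|F_1|w_j/w_{j-1}\le1$. An aggressive car satisfies $|F_2|w_j/w_{j-1}\le e^{C_\eta d^2}$. Indeed, this ratio is at most 1 if $\langle x\rangle\ge(1+\eta)x_0/\eta$, and otherwise $\ell_2\le C_\eta d^2$.

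We have $C_\eta kd^2\le\eta\Lambda$ for $\delta$ small. So, with $\mathcal R=n^{C}e^{\eta\Lambda}$ and $C$ large, (5.1) and (5.3) give
$$\max_j\|u_j\|_{w_j}\le\mathcal R\max_l\|p_{(l)}\|_{w_l}.\tag{5.4}$$
On the low frequencies $|G_{l,j}|\le Ce^{Ckx_0^2}$, and the same formulas give
$$\sum_{|\iota|\le nx_0+2}\|\Pi_\iota u_0\|_\infty\le\mathcal R\varepsilon^2.\tag{5.5}$$

**Propagation of analyticity.** Let $\vartheta=\sup_x(\ell_1(x)+d\langle x\rangle)$. For $\delta$ small, $\vartheta\le(1+\eta)d^2/(4\nu)$, so
$$S:=e^{\vartheta N}\le e^{2(1+\eta)^4\Lambda}.$$
The ratio $|F_{r(j)}|W_j/W_{j-1}$ is at most 1 for an aggressive car. For a stable car it is at most $e^\vartheta$, and at most 1 when $|x|\ge x_0$.

Let $n_j$ count the stable cars among $1,\dots,j$. We apply (5.1), (5.2) and (5.5) to
$$u_j=G_{0,j}u_0+\sum_{l=1}^jG_{l,j}K_{r(l)}p_{(l)}.$$
As long as the previous $Z_l$ are small, and after enlarging $\mathcal R$ by a constant factor, we get
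$$Z_j\le C\varepsilon+\mathcal R\varepsilon^2e^{\vartheta n_j}+C\sum_{l=1}^je^{\vartheta(n_j-n_l)}Z_{l-1}^2.$$
Suppose that $\varepsilon\le c/(\mathcal R\sqrt S)$ with $c$ small. We claim that $Z_j\le C\varepsilon+2\mathcal R\varepsilon^2e^{\vartheta n_j}$. If this holds for the previous indices, the last sum is at most
$$C'n\varepsilon^2e^{\vartheta n_j}(1+\mathcal R^2\varepsilon^2S)\le\mathcal R\varepsilon^2e^{\vartheta n_j},$$
which proves the claim by induction.

Thus $\mathcal R\max_jZ_j\le Cc$. Now (5.2) and (5.4) force $u_j=0$ for all $j$, and then $y_j=0$ by (4.6). Since $\varepsilon\le Cna$ and $\eta$ is arbitrary, Theorem 3.2 follows. ∎

## 6 Two-phase traffic flow with one platoon

We prove Theorem 3.1. Let $\mu=\tau/(1-\tau)$, so that $N/k\to\mu$. We first fix $\mu$ large and then let $n\to\infty$. The symbol $o_\mu(1)$ refers to $\mu\to\infty$, while $o(\cdot)$ refers to $n\to\infty$ with $\mu$ fixed.

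### 6.1 Choice of the frequency

For $m\geq1$, let
$$\sigma_m(\omega)=\frac{\ell_2(m\omega)+\ell_2((m+1)\omega)+\mu\ell_1(\omega)}{2m}.$$
These analytic functions are pairwise distinct. Indeed, their coefficients of $\omega^2$ are $|\nu_2|(m+1)+(|\nu_2|-\mu\nu)/(2m)$, which increase strictly with $m$ for $\mu$ large.

We can therefore choose $\omega_0=(1+o_\mu(1))\theta s/(\mu\nu)$ such that the $\sigma_m(\omega_0)$ are distinct, the $\Psi_r$ and $J_{r,m}$ are defined, and every $\Gamma_m(\omega_0)$ is nonzero. At $\omega_0$,
$$2m(\sigma_m-s\omega_0)=(2\chi+o_\mu(1))s\omega_0-D(m\omega_0)-D((m+1)\omega_0).$$
By (4.5), $\sigma:=\max_m\sigma_m(\omega_0)$ satisfies (4.2). It is attained at a unique index $m_*$, and $m_*\omega_0=x_*+o_\mu(1)$.

We fix $M$ by $\omega_0$ and set $\mathcal E=e^{-s\omega_0k}$. The notation $O(\mathcal E^{a-})$ means a bound $\mathcal E^{a-o_\mu(1)}$ for $n$ large. It absorbs powers of $n$, factors $e^{o(k)}$ and constants depending on $\mu$.

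Cut the ring in the middle of the stable cars. A lap then has three legs: (I) $N''=\lceil N/2\rceil$ stable cars, (II) the platoon, and (III) $N'=N-N''$ stable cars. At the cut we feed in the real $2\pi/\omega$-periodic signal
$$u=2B\cos\omega t+\psi,\qquad B>0,\qquad\hat\psi(\pm1)=0.$$
Put $b=BF_1(\omega)^{N''}$ and
$$Z(B,\omega)=\Gamma_{m_*}(\omega)\,F_1(\omega)^N\,X_{2,m_*}^k\,|b|^{2m_*}.$$

The derivative in $\omega$ of $\arg X_{2,m_*}=\arg F_2((m_*+1)\omega)-\arg F_2(m_*\omega)$ is bounded independently of $\mu$, because $m_*\omega$ is bounded. So $\partial_\omega\arg Z\le-NT_1/2$ near $\omega_0$, for $\mu$ and $n$ large. We can thus choose $(B,\omega)$ as a continuous function of $z$ in the disc $|z-1|\le1/2$, in such a way that
$$Z(B,\omega)=z,\qquad\omega=\omega_0+O(1/n),\qquad|b|=e^{-\sigma k+o(k)}.\tag{6.1}$$
All estimates below are uniform on this disc.

### 6.2 One lap

We restart the index $j$ at 0 on each leg. Let $\|u\|=\sum_m|\hat u(m)|$ and $\|u\|_j=\sum_m|\hat u(m)|e^{\rho_j[m]}$. With $\sigma'=\sigma-\omega_0^3$ and $d=\sigma'k/N$, we take
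$$\rho_j=d(N'+j)\ \text{ on (I)},\qquad\rho_j=\sigma'(k-j)\ \text{ on (II)},\qquad\rho_j=dj\ \text{ on (III)}.$$
Lemma 4.3 applies to all these norms. Lemma 4.2, used with $\sigma'$, gives the linear gains from one weighted norm to the next:

- A stable car multiplies the modes $\pm1$ by $e^\lambda$, where $\lambda=d+\ell_1(\omega)>0$ and $e^{\lambda N}=\mathcal E^{-2\chi+o_\mu(1)}$.
- It contracts the modes $|m|\ge2$. Over $N'$ cars, the factor is $O(\mathcal E^{2\zeta-})$.
- An aggressive car multiplies every nonzero mode by at most $e^{-c'}$, where $c'=(\chi+o_\mu(1))s\omega_0$.

The mean $\bar u=\hat u(0)$ is conserved along the lap, and we write $\tilde u_j=u_j-\bar u$. We also have
$$\|\pi\mathcal T(u)-\mathcal T^+(\pi u)\|_j\le C\|u\|_{j-1}\|u\|.\tag{6.2}$$
To see this, apply Lemma 4.3 with the one-sided weight $e^{\rho_{j-1}[\max(m,0)]}$. The modes $m\le0$ of $u$ have norm at most $\|u\|$ for this weight. Once they are removed, the modes above $M$ do not affect $\pi p$.

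We assume from now on that
$$\|\psi\|_{\rm cut}\le\mathcal E^{\chi+\zeta},\tag{6.3}$$
where $\|\cdot\|_{\rm cut}$ is the weighted norm at the cut.

**Leg I.** Let $B_j=Be^{dN'+\lambda j}$. By (6.1), $B_{N''}=e^{-\omega_0^3k+o(k)}$ and $B_0=\mathcal E^{\chi+o_\mu(1)}$. In particular $\sum_jB_j\to0$.

From $\|u_j\|_j\le(e^\lambda+C\|u_{j-1}\|_{j-1})\|u_{j-1}\|_{j-1}$ we get $\|u_j\|_j\le4B_j$. Since $|F_1|\le1$, the same argument gives $\|u_j\|\le2\|u_0\|=O(\mathcal E^{\chi-})$.

We compare $\pi u_j$ with the orbit $U_j=\Psi_1^{-1}(BF_1(\omega)^je^{i\omega t})$ of $\mathcal T_1^+$. The error $e_j=\|\pi u_j-U_j\|_j$ satisfies $e_0\le\mathcal E^{\chi+\zeta}+O(B_0^2)$. By (6.2),
$$e_j\le(e^\lambda+CB_{j-1})e_{j-1}+CB_{j-1}\|u_{j-1}\|.$$
Hence $e_j/B_j=O(\mathcal E^{\zeta-})$.

**Leg II.** Because $\mathcal T$ fixes constants,
$$\|\tilde u_j\|_j\le(e^{-c'}+C\|u_{j-1}\|_{j-1})\|\tilde u_{j-1}\|_{j-1}.$$
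By induction, $\|\tilde u_j\|_j\le8B_{N''}e^{-c'j}$. As $\sigma'>c'$, it follows that $\|u_j\|=O(\mathcal E^{\chi-})$. By (6.3), also $\|u_j\|_j\le e^{-c'j}$.

The comparison orbit continues as
$$U_j=\Psi_2^{-1}\Big(\sum_{m=1}^MC_mb^mF_2(m\omega)^je^{im\omega t}\Big),$$
and obeys the same kind of bound as $\tilde u_j$. The recursion for $e_j$, with $e^{-c'}$ in place of $e^\lambda$, gives $e_j=e^{-c'j}O(\mathcal E^{\zeta-})$. Thus $\|\pi u_j-U_j\|=O(\mathcal E^{\chi+\zeta-})$.

By (4.3), each $b^mF_2(m\omega)^j$ is $O(\mathcal E^{\chi-})$, so the nonlinear part of $\Psi_2^{-1}$ contributes $O(\mathcal E^{2\chi-})$. The modes $|m|>M$ of $u_j$ start below $e^{-M\sigma'k}$ and are not amplified by $F_2$, so they are also $O(\mathcal E^{2\chi-})$. Since $u_j$ is real, we obtain
$$\|u_j-w_j\|=O(\mathcal E^{\chi+\zeta-}),\qquad w_j=2\operatorname{Re}\sum_{m=1}^MC_mb^mF_2(m\omega)^je^{im\omega t}.\tag{6.4}$$

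Put $S_m=C_{m+1}\overline{C_m}\,b|b|^{2m}$. By (6.4) and Lemma 4.3,
$$\hat u_{j+1}(1)=F_2(\omega)\hat u_j(1)+\sum_{m<M}q_{2,m}S_mX_{2,m}^j+O(\mathcal E^{2\chi+\zeta-}).$$
We have $|F_2(\omega)|^k=\mathcal E^{o_\mu(1)}$, while $\hat u_0(1)$ and the $S_m$ are $O(\mathcal E^{1-})$. Summing the geometric series gives
$$\hat u_k(1)=\sum_{m<M}J_{2,m}S_mX_{2,m}^k+O(\mathcal E^{2\chi+\zeta-}).\tag{6.5}$$
In particular $\hat u_k(1)=O(\mathcal E^{2\chi-})$.

**Leg III.** Let $\phi=|F_1(\omega)|$, which bounds $|F_1(m\omega)|$ for all $m\ne0$. As before, $\|\tilde u_j\|\le2\phi^j\|\tilde u_0\|$. Duhamel's formula then gives
$$\|\tilde u_j-F_1^j\tilde u_0\|=\phi^jO(\mathcal E^{2\chi-}).\tag{6.6}$$
We now use $K_1p(u_j)=K_1(p(u_j)-p(\bar u))$, together with (6.3), (6.4) and (6.6):
$$\hat u_{j+1}(1)=F_1(\omega)\hat u_j(1)+\sum_{m<M}q_{1,m}S_mX_{2,m}^kX_{1,m}^j+\phi^jO(\mathcal E^{2\chi+\zeta-}).$$
Since $|X_{1,m}|<\phi$, the mode 1 that returns to the cut is, by (6.5),
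$$B^{\rm ret}=F_1(\omega)^{N'}\Big(\sum_{m<M}\big(J_{2,m}-J_{1,m}+o(1)\big)S_mX_{2,m}^k+O(\mathcal E^{2\chi+\zeta-})\Big).$$
By (6.1), with $\ell_1$ and $\sigma_m$ evaluated at $\omega_0$,
$$|b|^{2m+1}|X_{2,m}|^k=\exp\big(-k(\sigma+\mu\ell_1+2m(\sigma-\sigma_m))+o(k)\big).$$
The term $m=m_*$ therefore has modulus $\mathcal E^{2\chi+o_\mu(1)}$. It dominates the other terms and the remainder exponentially. We conclude that
$$B^{\rm ret}/B=(1+o(1))Z(B,\omega).\tag{6.7}$$

It remains to bound the other modes. By (6.5) and (6.6), the modes $\pm1$ contribute $e^{\lambda j}O(\mathcal E^{2\chi-})=O(\mathcal E^{\chi-})$ to $\|u_j\|_j$. The other modes contribute at most $\|u_0\|+C\sum_{l<j}\|u_l\|_l^2$. By induction, $\|u_j\|_j=O(\mathcal E^{\chi-})$. Duhamel's formula now gives, at the cut,
$$\sum_{|m|\ge2}|\hat u_{N'}(m)|e^{dN'[m]}=O(\mathcal E^{\chi+2\zeta-})+O(\mathcal E^{2\chi-})\le\tfrac12\mathcal E^{\chi+\zeta}.\tag{6.8}$$

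### 6.3 Closing the ring

Define $\psi^{\rm new}$ by taking its modes $|m|\ge2$ from the returning signal, and its mean equal to
$$\frac{\sum_j\hat p_{(j)}(0)/\alpha_{r(j)}}{NT_1+kT_2}=O(\mathcal E^{2\chi-}),$$
where the sum is over all cars. By (6.7) and (6.8), the map
$$(z,\psi)\mapsto\big(1+z-B^{\rm ret}/B,\ \psi^{\rm new}\big)$$
sends the closed convex set defined by $|z-1|\le1/2$ and (6.3) into itself. Viewed as a map on Fourier coefficients, it is continuous. It is compact because $F_1$ and $K_1$ are $O(1/|x|)$.

Schauder's theorem gives a fixed point, at which the returning signal equals the input. Then $\sum_jy_j$ is constant in time. By (4.6), its mean is $\sum_j(T_{r(j)}\bar u-\hat p_{(j)}(0)/\alpha_{r(j)})=0$, so the ring has the prescribed length.

We have obtained a periodic solution of (2.1), which is not constant because $B>0$. Its amplitude is $O(\mathcal E^{\chi-})$, and
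$$\chi s\omega_0k=(1-4\zeta^2+o_\mu(1)+o(1))\Lambda.\tag{6.9}$$
Taking $\zeta$ small and then $\mu$ large proves Theorem 3.1. ∎

## 7 An explicit model

We prove Theorem 3.3. The lower bound follows from Theorem 3.2, since $\log n=o(\Lambda)$.

For the upper bound, let $\mu=N/k$. We take $\omega\sim\theta s/(\mu\nu)$ and $\mathcal E=e^{-s\omega k}$, which is smaller than every power of $n$. All asymptotics now refer to $n\to\infty$, and $O(\mathcal E^{a-})$ means a bound $\mathcal E^{a-o(1)}$.

### 7.1 The reduced equation

With $b=e^{-\sigma k}$ and $\Phi(m)=-2m\sigma+\log X_{2,m}$, define
$$Z(\sigma,\omega)=-F_1(\omega)^N\sum_{m=1}^{M-1}\frac{e^{k\Phi(m)}}{m(m+1)}.$$

**Lemma 7.1.** *For $n$ large, there is a pair $(\sigma_0,\omega_0)$ satisfying (4.2), and a continuous right inverse of $Z$ on $|z-1|\le1/2$ with values within $O(1/n)$ of $(\sigma_0,\omega_0)$. Here $M$ is fixed by $\omega_0$.*

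*Proof.* Let $m_0$ be the integer nearest to $x_*\mu\nu/(\theta s)$, and consider $\omega$ with $m_0\omega=x_*+O(\omega)$. Choose $\sigma$ so that $m_0$ is a critical point of $\operatorname{Re}\Phi$:
$$\sigma=\tfrac\omega2\big(\ell_2'(m_0\omega)+\ell_2'((m_0+1)\omega)\big)=s\omega+\ell_2''(x_*)\,\omega\big((m_0+\tfrac12)\omega-x_*\big)+O(\omega^3).$$
By Lemma 4.1, we can let $\omega$ vary so that $(\sigma-s\omega)/\omega^2$ runs through $[0,s/(2x_*)]$. We have
$$\operatorname{Re}\Phi(m)=s\omega-2m(\sigma-s\omega)-D(m\omega)-D((m+1)\omega).$$
So $\operatorname{Re}\Phi(m_0)\geq-o(\omega)$, and for fixed $\epsilon>0$ the terms with $|m\omega-x_*|\ge\epsilon$ are $O(\mathcal E^{1-})$ times the term $m_0$. For the remaining terms,
$$k\big(\Phi(m_0+l)-\Phi(m_0)\big)=-Al^2\big(1+O(\omega+\omega|l|)\big)+i\varphi l,$$
where $A=k\omega^2|\ell_2''(x_*)|$ and $\varphi=O(A)$ is real.

Let $\Theta$ be the sum in $Z$ divided by its term $m_0$. We claim that $|\Theta|$ is at least a constant times the sum of the moduli of its terms. It is enough to check this along subsequences.

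- If $A\to\infty$, the term $l=0$ dominates.
- If $A\to0$, the terms with $|l|=O(A^{-1/2})$ dominate, and their phases tend to 0.
- If $A$ has a finite positive limit and $\varphi$ converges, then $\Theta\to\sum_le^{-Al^2+i\varphi l}$, which is positive by Poisson summation.

This proves the claim. Consequently
$$k^{-1}\log|Z|=(1-\theta+o(1))s\omega-2m_0(\sigma-s\omega),$$
which changes sign in our range. At a zero $(\sigma_0,\omega_0)$, (4.2) holds. Changing $M$ by a bounded amount only affects negligible terms.

Moving $(\sigma,\omega)$ by $O(1/n)$ multiplies the $l$-th term of $\Theta$ by $e^{O(|l|\omega)}$, so it multiplies $\Theta$ by $1+o(1)$. Let $Z_0$ be $Z$ with $\Theta$ frozen at its value at $(\sigma_0,\omega_0)$. Its argument does not depend on $\sigma$ and has $\omega$-derivative $-(1+o(1))NT_1$. The function $\log|Z_0|$ has $\omega$-derivative $O(n)$ and $\sigma$-derivative $-2km_0\asymp-n$. So in the variables $n(\sigma-\sigma_0)$ and $n(\omega-\omega_0)$, the map $\log Z_0$ has a bounded Jacobian with bounded inverse.

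The derivatives of $\log\Theta$ in these variables are $o(1)$, by the same term-by-term estimate. Hence $\log Z$ is a $C^1$-small perturbation of $\log Z_0$ on bounded sets, and the right inverse exists. ∎

### 7.2 Construction of the wave

Let $\xi_j$ be the position perturbations, so that $\dot\xi_j=u_j$ and $y_j=\xi_{j-1}-\xi_j$, and put $\phi_j=-\kappa\xi_j$. Substitution in (3.1) shows that the equation
$$\ddot z_j+\beta_r\dot z_j+\alpha_rz_j=\gamma_r\dot z_{j-1}+\alpha_rz_{j-1}$$
holds with $z=e^\phi$ for a stable car, and with $z=\phi$ for an aggressive car.

Take $(\sigma,\omega)$ from Lemma 7.1 and let $b_0=e^{-\sigma_0k}$. Note that $(b/b_0)^M$ is bounded above and below. At the entrance of the platoon, we feed in
$$\phi=\lambda t+\log(1+2b\cos\omega t+\psi),\qquad\sum_{m}|\hat\psi(m)|b_0^{-[m]}\le\mathcal E^\zeta,$$
where $\psi$ is real and has only modes $|m|\geq2$.

Use the one-sided weight $(b(1+1/M))^{-[\max(m,0)]}$. In the corresponding algebra, $(1+be^{i\omega t})^{-1}$ has norm at most $M+1$. The logarithm above is therefore $\log(1+be^{i\omega t})+O(\mathcal E^{\zeta-})$ in that norm.

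Let $E$ be the oscillating part of $\phi$ at the exit of the platoon. For $1\le m\le M$ we obtain
$$\hat E(m)=\frac{(-1)^{m-1}}mb^mF_2(m\omega)^k\big(1+O(\mathcal E^{\zeta-})\big),$$
and the modes above $M$ have total size $O(Mb^M)$. By (4.3), $\|E\|=O(\mathcal E^{\chi-})$, and the same bound holds inside the platoon.

Let $a_m$ be the Fourier coefficients of $e^E$. Then $a_0=1+O(\mathcal E^{2\chi-})$ and
$$a_1=\hat E(1)+\sum_{m\ge1}\hat E(m+1)\hat E(-m)+O(\mathcal E^{3\chi-})=bF_1(\omega)^{-N}Z+O(\mathcal E^{2\chi+\zeta-}).$$
The main term has modulus $\mathcal E^{2\chi+o(1)}$.

The stable cars multiply $e^{\lambda t+im\omega t}$ by $F_1(m\omega-i\lambda)^N$, and the platoon maps $\lambda t$ to $\lambda(t-kT_2)$. Let $L_0=O(\mathcal E^{2\chi-})$ be the mean of $\log(1+2b\cos\omega t+\psi)$. The constant factors match after one lap if
$$N\log F_1(-i\lambda)-\lambda kT_2+L_0+\log a_0=0.$$
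By (2.2), this determines $\lambda=O(\mathcal E^{2\chi-}/n)$ continuously. The returning values of $b$ and of $\hat\psi(m)$ are then
$$\frac{a_m}{a_0}\Big(\frac{F_1(m\omega-i\lambda)}{F_1(-i\lambda)}\Big)^N=(1+o(1))\,a_mF_1(m\omega)^N,$$
uniformly in $m$. For $m=1$ this gives $b^{\rm ret}/b=(1+o(1))Z$. By (4.4), the returning $\psi$ has weighted norm $O(\mathcal E^{4\zeta-})$.

Schauder's theorem applies as in Section 6.3. At the fixed point, $\phi$ returns exactly to itself, so $\sum_jy_j=0$. The headways and speeds are periodic and not constant.

Along the stable cars, $e^{\phi_j-\lambda t}$ is a constant times $1+O(\mathcal E^{\chi-})$, because $|F_1|\le1$. Each car also gains one time derivative. The amplitude is therefore $O(\mathcal E^{\chi-})$. Since $\chi s\omega k=(1-4\zeta^2+o(1))\Lambda$ and $\zeta$ is arbitrary, Theorem 3.3 follows. ∎
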